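\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sech}{sech}
\newcommand{\X}{\bm X}
\newcommand{\A}{\bm A}
\newcommand{\B}{\bm B}
\newcommand{\I}{\bm I}
\newcommand{\W}{\bm W}
\newcommand{\bu}{\bm u}
\newcommand{\Rb}{\bar R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}

\title{How many shifts does a local low-rank regularizer need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

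\begin{abstract}
Local low-rank regularizers penalize the singular values of all overlapping patches of an image sequence. Because this is expensive, practical methods keep only some shifts of the patch grid. In this work we study how many shifts are needed to reproduce the full regularizer on every image sequence. We consider penalties that are mixtures of Cauchy functions vanishing at zero, a class that covers the nuclear norm, the Schatten-$p$ penalties with $0<p<2$, and their usual smooth versions. In $d$ dimensions, $q^d$ equally spaced shifts are accurate to a factor $(1+1/q)^d$, whatever the patch size and the number of frames. Our main result is that the resulting count of order $\eps^{-d}$ is optimal for relative accuracy $\eps$, up to logarithmic factors, among all fixed selections of patches and all ways of combining their singular values. This holds for $d\ge2$ and nonquadratic penalties, once the patch size and the number of frames are sufficiently large multiples of $\eps^{-d(1+\eta)}$ for a fixed $\eta>0$. We then show that tapering the patches removes the obstruction. If the patch window is blurred by a hyperbolic secant whose width is a fixed fraction of the patch side, then $O(\log^d(1/\eps))$ shifts reproduce the tapered regularizer. For the smooth penalties in the class, an exponential bound also holds at each voxel for the weights that define the gradient and the quadratic majorizer. This gives a descent guarantee for step sizes whose curvature is computed from few tapered patches.
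\end{abstract}

\section{Introduction}

Many reconstruction problems for image sequences use a local low-rank model and take the form\footnote{Bold letters denote matrices and vectors, $(\cdot)'$ is the Hermitian transpose, and a dot denotes a derivative. Voxels and patch positions are written in ordinary type. We write $\A\preceq\B$ when $\B-\A$ is positive semidefinite.}
\begin{equation}\label{e:cost}
\hat\X\in\operatorname*{arg\,min}_{\X\in\mathbb C^{M\times N}} f(\X)+\beta\Rb(\X),
\qquad
\Rb(\X)=\frac1P\sum_{p}R_\psi(\X_p).
\end{equation}
Here the columns of $\X$ are $N$ frames with $M$ voxels each, $f$ measures data consistency, and $\X_p$ is the $P\times N$ matrix extracted from the patch at position $p$. The penalty is $R_\psi(\X_p)=\sum_k\psi(\sigma_k(\X_p))$, and $\psi(t)=|t|$ gives the nuclear norm. Local low-rank models are used in dynamic MRI \cite{trzasko}, parameter mapping \cite{zhang}, fMRI denoising \cite{vizioli}, and matrix approximation \cite{lee}.

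The patches form $P$ tilings of the image, one for each shift of the patch grid. A single tiling is cheap and has a simple proximal mapping, but it produces blocky artifacts. Using all the tilings makes $\Rb$ shift invariant, at $P$ times as many singular value decompositions (SVDs). Common compromises are to use a stride, or to draw a random shift at each iteration as in cycle spinning \cite{coifman,ong,saucedo}.

Lobos, Salazar Cavazos, Nadakuditi and Fessler \cite{lobos} keep all the shifts, choose a smooth Huber potential $\psi$, and solve \eqref{e:cost} by a gradient method with a majorize-minimize (MM) step size. They observed that the line search majorizer computed from one shift was very close to the one computed from all shifts. As a possible explanation they suggested an isotropy of the regularizer, meaning that the shifts contribute about equally. They also pointed out that this shortcut has no descent guarantee. Their observation raises a basic question: how isotropic is a local low-rank regularizer, and how many shifts are needed to represent it?

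To the best of our knowledge, no earlier result answers this question. Recent work has sharpened the majorizers for the smoothed nuclear norm of a single matrix \cite{kms}, but it does not address shifts. General sparsification theory approximates any sum of norms by a number of terms that is nearly linear in the dimension of the variable \cite{jlls}. It gives nothing here, because the dimension $MN$ is at least the total number $M$ of patches.

The main contributions of this work are listed below. They concern the Cauchy mixtures of Definition~\ref{d:mix}, which include the nuclear norm and the hyperbola and Cauchy potentials used in \cite{lobos}.
\begin{itemize}
\item We show that $q^d$ equally spaced shifts reproduce $\Rb$ within a factor $(1+1/q)^d$ for every $\X$. The factor does not depend on $M$, $N$ or $P$, and it is sharp over the class.
\item For $d\ge2$ and nonquadratic $\psi$, we show that no fixed design with $k$ shifts has a relative error smaller than $k^{-1/d}$ by more than a polylogarithmic factor, provided that $\min(P,N)\ge Ck^{1+\eta}$. This covers low-discrepancy, random and learned designs. For the nuclear norm the obstruction is a matrix effect: with one frame in two dimensions, a low-discrepancy design achieves $k^{-3/4}\sqrt{\log k}$.
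\item We introduce tapered patches, which define a modified regularizer whose subsampling error decays exponentially in the number of shifts per axis. For convex $\psi$, the modification changes the regularizer by a relative amount of the order of the width of the taper divided by the patch side.
\item For smooth potentials and tapered patches, we prove a voxelwise bound on the majorizer weights and obtain a step size with guaranteed descent. With sharp-edged patches, omitting even one patch can underestimate the curvature by an unbounded factor.
\end{itemize}

Several ideas come from other areas. The upper bound combines the submodularity of trace functions \cite{ahp,fg} with an averaging argument like that of Han \cite{han}. The lower bound follows Bakhvalov's method of fooling functions \cite{bakhvalov}; the difficulty is to realize such a function by the singular values of patches. For this we encode decision trees in graphs, as is done for span programs \cite{beigi}, and we use the catalytic computation idea of Potechin \cite{potechin} in the form given by Cook and Mertz \cite{cook}, which rests on decoding polynomials along lines \cite{beaver}. Smooth windows appear in local matrix approximation \cite{lee} and in patch aggregation \cite{bm3d}. Our analysis of them uses the classical convergence of the trapezoidal rule for analytic functions \cite{tw}.

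The remainder of the paper proceeds as follows. Section~\ref{s:reg} defines the potentials and the regularizers. Section~\ref{s:upper} treats equally spaced shifts, and Section~\ref{s:lower} gives the matching lower bound. Section~\ref{s:taper} studies tapered patches. Section~\ref{s:app} applies the results to reconstruction and step-size selection, and Section~\ref{s:dis} concludes. The longer proofs are in the appendices.

\section{Local low-rank regularizers}\label{s:reg}

\subsection{Potential functions}

We normalize all potentials so that $\psi(0)=0$, which does not change the minimizers in \eqref{e:cost}. Writing $\psi(t)=\phi(t^2)$, we have $R_\psi(\bm Y)=\tr\phi(\bm Y'\bm Y)$. A \emph{Huber potential} \cite{huber,lobos} is an even differentiable function whose weighting function $\omega_\psi(t)=\dot\psi(t)/t$ is bounded, nonnegative and nonincreasing for $t>0$.

\begin{definition}[Cauchy mixture]\label{d:mix}
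The potential $\psi$ is a \emph{Cauchy mixture} if
\begin{equation}\label{e:mix}
\phi(y)=ay+\int_{(0,\infty)}\log(1+y/\lambda)\,\nu(d\lambda),
\end{equation}
where $a\ge0$ and $\nu$ is a positive measure with $\int\log(1+1/\lambda)\,\nu(d\lambda)<\infty$. It is \emph{nonquadratic} if $\nu\ne0$.
\end{definition}

The Cauchy potential corresponds to a point mass. For $0<\alpha<1$ and $\delta\ge0$, the potential $(\delta^2+t^2)^\alpha-\delta^{2\alpha}$ corresponds to
\[
\nu(d\lambda)=\frac{\alpha\sin\pi\alpha}{\pi}(\lambda-\delta^2)^{\alpha-1}\,d\lambda
\quad\text{on }(\delta^2,\infty).
\]
Hence the class contains the nuclear norm, the Schatten penalties with exponent in $(0,2)$, their smooth versions, and the hyperbola. A mixture is a Huber potential exactly when $\int\lambda^{-1}\nu(d\lambda)<\infty$.

For all these potentials $\phi$ is concave and nondecreasing, so $\tr\phi$ is concave and nondecreasing on positive semidefinite matrices. We also need a property of diminishing returns, which is known for mixtures \cite{ahp,fg}.

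\begin{lemma}\label{l:sub}
Let $\kappa=1$ if $\psi$ is a Cauchy mixture, and $\kappa=4$ if $\psi$ is any other convex Huber potential. There is a function $\tilde\phi\le\kappa\phi$ of the form \eqref{e:mix}, equal to $\phi$ in the first case, such that for $\bm0\preceq\A_0\preceq\A$ and $\B\succeq\bm0$,
\[
\tr\phi(\A+\B)-\tr\phi(\A)\le\tr\tilde\phi(\A_0+\B)-\tr\tilde\phi(\A_0).
\]
\end{lemma}
The proof is in Appendix~\ref{a:sub}.

\subsection{Patches and shifts}

The voxels form the periodic grid $\Z_L^d$, so $M=L^d$, and the row of $\X$ at voxel $x$ is $\bu_x'$. Patches have side $n$, where $n$ divides $L$ and $L\ge2n$, so $P=n^d$. The patch at $p\in\Z_L^d$ consists of the voxels $p+\{0,\dots,n-1\}^d$. For a list $\Lambda$ of shifts in $\{0,\dots,n-1\}^d$, define
\[
R_\Lambda(\X)=\frac1{|\Lambda|}\sum_{s\in\Lambda}\ \sum_{p\in(n\Z_L)^d}R_\psi(\X_{p+s}).
\]
Evaluating $R_\Lambda$ takes $|\Lambda|M/P$ SVDs, and the list of all $P$ shifts gives $\Rb$. Replacing $R_\psi$ by $\sum_kw_k\psi(\sigma_k)$ gives the weighted regularizers $R_\Lambda^{\bm w}$ and $\Rb^{\bm w}$. The tail regularizer of \cite{lobos} has its first few weights equal to zero and the others equal to one.

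\section{Approximation by equally spaced shifts}\label{s:upper}

For $1\le q\le n$, let $\Lambda_q=\{\lfloor jn/q\rfloor:0\le j<q\}^d$.

\begin{theorem}[Equally spaced shifts]\label{t:upper}
Let $\psi$ and $\kappa$ be as in Lemma~\ref{l:sub}, and let $\gamma=(1+\kappa/q)^d$. Then, for every $\X$,
\begin{equation}\label{e:upper}
\gamma^{-1}\Rb(\X)\le R_{\Lambda_q}(\X)\le\gamma\,\Rb(\X).
\end{equation}
For any weights $w_k\in[0,1]$, we also have $|R_{\Lambda_q}^{\bm w}(\X)-\Rb^{\bm w}(\X)|\le\gamma(\gamma-1)\Rb(\X)$.
\end{theorem}
The proof is in Appendix~\ref{a:upper}. For mixtures, the case $q=1$ says that a single shift is always within a factor $2^d$ of the full regularizer.

\begin{remark}
The factor $(1+1/q)^d$ is sharp over the mixtures. Take the Cauchy potential, $N=1$, and $q$ dividing $n$. Let $\X$ be $t$ times the indicator of a set. As $t\to\infty$, ratios of regularizers tend to ratios of normalized counts of the patches that meet the set. The set $\{-1,0\}^d$ gives $R_{\Lambda_q}/\Rb\to(1+1/q)^d/(1+1/n)^d$. The set $\{0,\dots,n/q-1\}^d$ gives $\Rb/R_{\Lambda_q}\to(1+1/q-1/n)^d$. Now let $n\to\infty$.
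\end{remark}

\begin{remark}
In the weighted bound, $\Rb$ cannot be replaced by $\Rb^{\bm w}$. Place two orthogonal rows at opposite corners of a patch, and set all other rows to zero. Only that patch has a nonzero second singular value, so a relative bound for the tail regularizer with one zero weight requires every patch.
\end{remark}

\section{Lower bounds for arbitrary selections of patches}\label{s:lower}

Regular grids are usually poor quadrature rules in several dimensions, so one might expect a better design to improve the rate $k^{-1/d}$ that Theorem~\ref{t:upper} gives with $k$ shifts. For a single frame this is true.

\begin{proposition}[One frame]\label{p:scalar}
Let $d=2$, $N=1$, $\psi(t)=|t|$, and let $k\ge4$ be a power of $4$. Let $\Lambda$ consist of the shifts $\lfloor ns\rfloor$, where $s$ runs over the $k$ Hammersley points in $[0,1)^2$. Then $|R_\Lambda(\X)-\Rb(\X)|\le Ck^{-3/4}\sqrt{\log k}\,\Rb(\X)$ for every $\X$, with an absolute constant $C$.
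\end{proposition}
The proof is in Appendix~\ref{a:scalar}. Our main theorem shows that no polynomial gain survives when there are many frames.

\begin{theorem}[Indistinguishable image sequences]\label{t:lower}
Let $d\ge2$, $\eta>0$, and let $\psi$ be a nonquadratic Cauchy mixture. There is a constant $C=C(d,\eta,\psi)$ with the following property. Suppose that $k\ge1$ and $\min(P,N)\ge Ck^{1+\eta}$, and let $\Omega$ be any set of at most $kM/P$ patch positions. Then there are $\X^0,\X^1\in\mathbb C^{M\times N}$ such that $\X^0_p$ and $\X^1_p$ have the same singular values for every $p\in\Omega$, while
\[
\Rb(\X^1)\ge\Big(1+\frac1{Ck^{1/d}\log^C(3k)}\Big)\Rb(\X^0)>0.
\]
\end{theorem}

Since there are only $P$ shifts, the condition on $P$ covers the nontrivial range of $k$ up to an arbitrarily small loss in the exponent.

The proof is in Appendix~\ref{a:lower}, and the idea is as follows. Frames are the vertices of a graph and voxels are its edges, so each patch sees a subgraph. Moving a patch adds edges on one face and deletes edges on the opposite face. This lets the subgraph carry out a binary search for the position of the patch. The searches are linked so that they close up into many cycles of polylogarithmic length. We then put phases on the edges so that the product around each of these cycles equals a value of our choice, prescribed separately for each cell of a grid of positions. Singular values depend on the phases only through these products. We make the products trivial on the cells that $\Omega$ samples and nontrivial elsewhere.

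\begin{corollary}[Number of shifts]\label{c:count}
Let $d$, $\eta$ and $\psi$ be as in Theorem~\ref{t:lower}. There is a constant $C$ such that the following holds when $0<\eps\le1$ and $\min(P,N)\ge C\eps^{-d(1+\eta)}$. Let $k_\eps$ be the least $k\ge1$ for which the singular values of some fixed set of at most $kM/P$ patches determine $\Rb(\X)$ within a factor $1+\eps$ for every $\X$. Then
\[
\frac{\eps^{-d}}{C\log^C(3/\eps)}\le k_\eps\le\lceil2d/\eps\rceil^d.
\]
\end{corollary}
\begin{proof}
For the upper bound, use Theorem~\ref{t:upper} with $q=\lceil2d/\eps\rceil$, or use all the shifts if this exceeds $n$. For the lower bound we may assume that $k_\eps\le\eps^{-d}$, so Theorem~\ref{t:lower} applies. Any estimate takes the same value on $\X^0$ and $\X^1$. Hence $\Rb(\X^1)/\Rb(\X^0)\le(1+\eps)^2\le1+3\eps$, and the claim follows.
\end{proof}

\section{Tapered local low-rank regularizers}\label{s:taper}

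The construction behind Theorem~\ref{t:lower} relies on rows that enter and leave a patch abruptly. We now let them enter gradually. Given a width $\sigma>0$ and a nonzero finite positive measure $\chi$ supported in a bounded interval $I$, define
\[
\rho(y)=\prod_{i=1}^d\rho_1(y_i),\qquad
\rho_1(y)=\int\sech\Big(\frac{y-v}\sigma\Big)\chi(dv).
\]
The main example is the \emph{blurred box}, for which $\chi(dv)=dv/(\pi\sigma)$ on $I=[0,n]$.

For a real position $p$, let $\rho_p(x)=\sum_{l\in\Z^d}\rho(x+lL-p)$. The tapered patch has the rows $\sqrt{\rho_p(x)}\,\bu_x'$, and its Gram matrix is
\[
\A(p)=\sum_{x\in\Z_L^d}\rho_p(x)\,\bu_x\bu_x'.
\]
For a stride $h>0$ such that $L/h$ is an integer, let $\Gamma_h=h\Z^d\cap[0,L)^d$ and define
\[
R_h^\rho(\X)=\frac{h^d}P\sum_{p\in\Gamma_h}\tr\phi(\A(p)),
\qquad
R_0^\rho(\X)=\frac1P\int_{[0,L)^d}\tr\phi(\A(p))\,dp.
\]
The regularizer $R_0^\rho$ is exactly invariant under circular shifts of the images. The stride $h=n/q$ uses as many patches as $q^d$ shifts, and $h=1$ uses all integer positions. For a Huber potential we also define the $N\times N$ weights
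\[
\W_{h,x}=\frac{h^d}P\sum_{p\in\Gamma_h}\rho_p(x)\,\omega_\psi\big(\A(p)^{1/2}\big),
\]
and we define $\W_{0,x}$ by the corresponding integral. The row of $\nabla R_h^\rho(\X)$ at voxel $x$ is $\bu_x'\W_{h,x}$. Finally, let
\[
e(\tau)=2\sum_{l\ge1}\sech(\pi^2l\tau)\le\frac4{\exp(\pi^2\tau)-1}.
\]

\begin{theorem}[Exponential shift invariance]\label{t:taper}
Let $\psi$ be a Cauchy mixture. The following bounds hold for every $\X$.
\begin{enumerate}[(i)]
\item If $\eps=e(\sigma/h)\le1$, then
\[
(1-\eps)^dR_0^\rho(\X)\le R_h^\rho(\X)\le(1+\eps)^dR_0^\rho(\X).
\]
\item If $\psi$ is also a Huber potential and $\eps=e(\sigma/(2h))\le1$, then at every voxel $x$,
\[
(1-\eps)^d\,\W_{0,x}\preceq\W_{h,x}\preceq(1+\eps)^d\,\W_{0,x}.
\]
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{a:taper}. The upper bound in (i) is attained when $\psi(t)=t^2$, $\chi$ is a point mass at zero, and only the voxel at the origin is nonzero.

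The constants are small: $e(1)<2.1\times10^{-4}$ and $e(1/2)<0.03$. Thus a stride equal to $\sigma$ gives an error of about $0.02\%$ per axis in the regularizer, and of less than $3\%$ per axis in the weights at any voxel. When $\sigma/n$ is fixed, relative accuracy $\eps\le1/2$ needs only $O(\log^d(1/\eps))$ shifts.

The next result compares the tapered regularizer with the original one, and shows that the tails of the taper can be discarded.

\begin{proposition}[Effect of tapering and truncation]\label{p:close}
Let $\psi$ be a convex Cauchy mixture.
\begin{enumerate}[(i)]
\item For the blurred box with $\sigma\le n$, we have $\Rb(\X)\le R_0^\rho(\X)\le(1+10\sigma/n)^d\,\Rb(\X)$.
\item Let $D\ge\sigma\log2$ be a multiple of $h$. Let $\tilde\rho$ be obtained by setting $\rho_1$ to zero at distance more than $D$ from $I$. Then
\[
\big(1-2\sqrt2\,d\exp(-D/(2\sigma))\big)R_h^\rho(\X)\le R_h^{\tilde\rho}(\X)\le R_h^\rho(\X).
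\]
\end{enumerate}
\end{proposition}
The proof is in Appendix~\ref{a:close}. Tapering therefore separates two errors. The change of model is of order $\sigma/n$, but it is exactly shift invariant. The part that depends on the patch grid is exponentially small in $\sigma/h$.

\section{Application to reconstruction and step-size selection}\label{s:app}

Because the preceding bounds hold for all $\X$, they pass to reconstructions with any forward model and any sampling pattern.

\begin{corollary}\label{c:recon}
Let $f\ge0$, $\beta>0$, and suppose that $\gamma^{-1}R\le\tilde R\le\gamma R$, as in Theorem~\ref{t:upper} or Theorem~\ref{t:taper}(i). If $\tilde\X$ minimizes $\tilde\Psi=f+\beta\tilde R$, then $\Psi=f+\beta R$ satisfies $\Psi(\tilde\X)\le\gamma^2\inf\Psi$.
\end{corollary}
\begin{proof}
For every $\X$ we have $\Psi(\tilde\X)\le\gamma\tilde\Psi(\tilde\X)\le\gamma\tilde\Psi(\X)\le\gamma^2\Psi(\X)$.
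\end{proof}

We now return to the step-size shortcut of \cite{lobos}. Let $\psi$ be a Huber potential, and let $\bm\Delta$ be a search direction with rows $\bm\delta_x'$. Concavity of $\tr\phi$ shows that $\alpha\mapsto R_h^\rho(\X+\alpha\bm\Delta)$ has a quadratic majorizer at $\alpha=0$ with curvature
\[
c_h=\sum_x\bm\delta_x'\W_{h,x}\bm\delta_x.
\]
This is the weighted majorizer of \cite{lobos} for tall patches. Assume, as in that work, that $\alpha\mapsto f(\X+\alpha\bm\Delta)$ has a quadratic majorizer at zero, with curvature $c_f\ge0$.

\begin{corollary}[Descent with few tapered patches]\label{c:step}
Let $d\le3$, let $\psi$ be both a Cauchy mixture and a Huber potential, and let $h_0\le h\le\sigma$ be two strides. Let $\Psi=f+\beta R_{h_0}^\rho$, and let $g$ be the exact slope of $\Psi$ at $\X$ along $\bm\Delta$. If $c_f+\beta c_h>0$, then the step $\alpha=-g/(c_f+\beta c_h)$ satisfies $\Psi(\X+\alpha\bm\Delta)\le\Psi(\X)$.
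\end{corollary}
\begin{proof}
Theorem~\ref{t:taper}(ii) gives $c_{h_0}\le(1.03/0.97)^3c_h\le2c_h$. Therefore
\[
\Psi(\X+\alpha\bm\Delta)-\Psi(\X)\le\alpha g+\tfrac12\alpha^2(c_f+\beta c_{h_0})\le\alpha g+\alpha^2(c_f+\beta c_h)=0.\qedhere
\]
\end{proof}

The shortcut in \cite{lobos} also approximates the slope. Here we use the exact slope, which is available from the gradient at $\X$.

\begin{remark}
The curvature comparison fails for sharp-edged patches when $\omega_\psi(0)>0$ and $\omega_\psi(\infty)=0$, as for the hyperbola and Cauchy potentials. Let $N=1$, let $\X$ vanish on one patch and equal $t$ elsewhere, and let $\bm\Delta$ be the indicator of a voxel of that patch. This patch contributes $\omega_\psi(0)$ to the curvature, and every other patch contributes at most $\omega_\psi(t)$. As $t\to\infty$, any selection that omits this patch underestimates the curvature by an unbounded factor.
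\end{remark}

\section{Discussion and conclusion}\label{s:dis}

We have quantified the isotropy suggested in \cite{lobos}. For Cauchy mixtures and sharp-edged patches, a number of shifts that is independent of the patch size always suffices. For nonquadratic mixtures with $d\ge2$, large patches and many frames, that number is $\eps^{-d}$ up to logarithmic factors, so the regular stride is nearly optimal. For the tapered regularizer, a polylogarithmic number suffices.

These results have limitations. Theorem~\ref{t:lower} is an asymptotic worst-case statement about the values of the regularizer, and its images are artificial. It does not restrict methods that draw new shifts at each iteration. Tapered patches have more rows than sharp-edged ones, so fewer SVDs need not mean less total time at small patch sizes. Theorem~\ref{t:taper} does not cover the tail regularizer, and its voxelwise part is proved only for the untruncated taper. We have not performed numerical experiments.

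Two questions remain open. The first is the optimal rate between the single frame of Proposition~\ref{p:scalar} and the roughly $k$ frames of Theorem~\ref{t:lower}. The second is whether some compactly supported taper needs less overlap than the truncated hyperbolic secant.

\appendix

\section{Proof of Lemma \ref{l:sub}}\label{a:sub}

For $\lambda>0$,
\[
\log\det(\lambda\I+\A+\B)-\log\det(\lambda\I+\A)=\int_0^1\tr\big[(\lambda\I+\A+\tau\B)^{-1}\B\big]\,d\tau.
\]
Inversion reverses the semidefinite order, so this quantity does not decrease when $\A$ is replaced by $\A_0$. The increment of the linear term in \eqref{e:mix} does not depend on $\A$. Integrating against $\nu$ proves the lemma for mixtures.

Now let $\psi$ be a convex Huber potential. Then $\dot\phi(y)=\omega_\psi(\sqrt y)/2$ is continuous, bounded and nonincreasing, and $\sqrt y\,\dot\phi(y)$ is nondecreasing. Define $\tilde\phi(0)=0$ and
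\[
\dot{\tilde\phi}(y)=2\int_0^\infty\frac{\dot\phi(vy)}{(1+v)^2}\,dv
=2\dot\phi(\infty)+\int_{(0,\infty)}\frac{2\lambda}{\lambda+y}\,\big(-d\dot\phi(\lambda)\big),
\]
where the second equality is an integration by parts. The last expression shows that $\tilde\phi$ has the form \eqref{e:mix}.

For $v\le1$ we have $\dot\phi(y)\le\dot\phi(vy)\le v^{-1/2}\dot\phi(y)$, and for $v\ge1$ we have $0\le\dot\phi(vy)\le\dot\phi(y)$. Hence
\[
\dot\phi\le\dot{\tilde\phi}\le(2+\pi/2)\,\dot\phi\le4\dot\phi .
\]
The increment of $\tr\phi$ equals $\int_0^1\tr[\dot\phi(\A+\tau\B)\B]\,d\tau$, so it is at most the increment of $\tr\tilde\phi$. The case of mixtures completes the proof. \qed

\section{Proof of Theorem \ref{t:upper}}\label{a:upper}

For a set $S$ of voxels, let $\A(S)=\sum_{x\in S}\bu_x\bu_x'$. Define $F(S)=\tr\phi(\A(S))$ and $\tilde F(S)=\tr\tilde\phi(\A(S))$. Define also $F_{\bm w}(S)=\sum_kw_k\phi(\lambda_k(\A(S)))$, with eigenvalues in nonincreasing order and with $\bm w$ extended by zeros. Each eigenvalue grows with $S$. Thus $F_{\bm w}$ is nondecreasing, and its increments are at most those of $F$.

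For $\theta\in\mathbb R^d$, consider the patches at the positions
\[
p_i=\lfloor(j_i+\theta_i)n/q\rfloor,\qquad 0\le j_i<qL/n.
\]
Let $G(\theta)$ and $G_{\bm w}(\theta)$ be $q^{-d}$ times the sums of $F$ and $F_{\bm w}$ over these patches. Both functions have period one in each coordinate. Their values at zero are $R_{\Lambda_q}$ and $R_{\Lambda_q}^{\bm w}$, and their averages over $[0,1)^d$ are $\Rb$ and $\Rb^{\bm w}$.

We first increase only $\theta_1$, by at most one, and call the result $\tilde\theta$. Fix $j_2,\dots,j_d$, which fixes the cross-section $V$ of the patches. Put $a_j=\lfloor(j+\theta_1)n/q\rfloor$ and $B_j=[a_j,a_{j+1})\times V$. Since $a_{j+q}=a_j+n$, patch $j$ is $S_j=B_j\cup\dots\cup B_{j+q-1}$. The moved patch lies in $S_j\cup B_{j+q}$. Therefore the move increases both $F$ and $F_{\bm w}$ by at most
\[
D_j=F(S_j\cup B_{j+q})-F(S_j).
\]
For $0\le l<q$, the set $S_{j+l-q}$ contains $B_j,\dots,B_{j+l-1}$. Lemma~\ref{l:sub} gives
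\[
D_{j+l-q}\le\tilde F(B_j\cup\dots\cup B_{j+l})-\tilde F(B_j\cup\dots\cup B_{j+l-1}).
\]
Summing over $l$ yields $\sum_{l=0}^{q-1}D_{j+l-q}\le\tilde F(S_j)\le\kappa F(S_j)$. Summing next over a period of $j$ yields $q\sum_jD_j\le\kappa\sum_jF(S_j)$. Consequently,
\[
G(\tilde\theta)-G(\theta)\le\frac\kappa qG(\theta),\qquad
G_{\bm w}(\tilde\theta)-G_{\bm w}(\theta)\le\frac\kappa qG(\theta).
\]

By periodicity, any $\tilde\theta$ can be reached from any $\theta$ by one such move in each coordinate. Hence, for all $\theta$ and $\tilde\theta$,
\[
G(\tilde\theta)\le\gamma G(\theta),\qquad
G_{\bm w}(\tilde\theta)-G_{\bm w}(\theta)\le(\gamma-1)G(\theta).
\]
Set one argument to zero and average over the other, in both orders. This proves \eqref{e:upper}. It also bounds the weighted error by $(\gamma-1)\max(R_{\Lambda_q},\Rb)\le\gamma(\gamma-1)\Rb$. \qed

\section{Proof of Proposition \ref{p:scalar}}\label{a:scalar}

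We use two standard properties of the Hammersley points \cite{niederreiter}. Each dyadic square of area $1/k$ contains exactly one point. For every axis-parallel rectangle, the fraction of the points that it contains differs from its area by $O(k^{-1}\log k)$.

Consider the patches at the positions $\lfloor ns\rfloor$ with $s\in[0,1)^2$. They lie in $[0,2n)^2$. Give each voxel of this box the mass $|X_x|^2$, and let $m$ be the total mass. We use the identity
\[
\sqrt y=\frac1{2\sqrt\pi}\int_0^\infty\big(1-\exp(-\lambda y)\big)\lambda^{-3/2}\,d\lambda.
\]
If $y$ is the mass of a patch, then $1-\exp(-\lambda y)$ is the probability that the patch meets a Poisson process $\Pi$ whose intensity is $\lambda$ times the mass.

For fixed $\Pi$, the set $U$ of those $s$ whose patch meets $\Pi$ is a union of at most $|\Pi|$ rectangles, each anchored at a corner of the unit square. Cutting along their vertical sides partitions $U$ into at most $4|\Pi|$ rectangles. Moreover, the part of the boundary of $U$ inside the square lies on four monotone staircases, so it meets $O(\sqrt k)$ of the dyadic squares. The quadrature error for $U$ is therefore at most $C\min(|\Pi|k^{-1}\log k,\,k^{-1/2})$.

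Since $\mathbb E|\Pi|=\lambda m$, the quadrature error for the patch norms is at most
\[
C\int_0^\infty\min\big(\lambda mk^{-1}\log k,\ k^{-1/2}\big)\lambda^{-3/2}\,d\lambda
=4C\sqrt m\,k^{-3/4}\sqrt{\log k}.
\]
Finally, sum over the translates of the box by $(n\Z_L)^2$. Each box consists of four tiles and each tile lies in four boxes. Thus $\sum\sqrt m\le4R_{\Lambda_1}\le16\Rb$ by Theorem~\ref{t:upper}. \qed

\section{Proof of Theorem \ref{t:lower}}\label{a:lower}

We may assume that $\eta\le1$. Constants depend only on $d$, $\eta$ and $\psi$.

\paragraph{Step 1: parameters.}
Let $J=2^b$ be the least power of two with $J^d\ge2\cdot3^dk$, so that $4\le J\le9k^{1/d}$. Put
\[
H=\lceil(2+b)^{2/\eta}\rceil,\qquad m=\lceil b/\log_2H\rceil,
\]
and choose a prime $\ell$ with $dmH<\ell\le2dmH$. Then $m\le b$, $J\le H^m\le JH$, and $\ell=O(b^{1+2/\eta})$. As $J\to\infty$,
\[
\ell^m\le JH(2db)^m\le J^{1+\eta/2+o(1)},
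\]
so $\ell^m=O(J^{1+\eta})$. Let $\mathcal Z=(\F_\ell^m)^{d-1}$ and $Z=|\mathcal Z|=O(J^{(d-1)(1+\eta)})$. If the constant in the hypothesis $\min(P,N)\ge Ck^{1+\eta}$ is large enough, then
\begin{equation}\label{e:room}
3dJZ\le N,\qquad 2Z\le(n/2)^{d-1},\qquad 2J\le n.
\end{equation}

At most $(3n)^d$ patches meet a given box of side $2n$. Averaging over the $M$ translates of the box, we find one that is met by at most $3^dk\le J^d/2$ patches of $\Omega$. Since $\Rb$ is shift invariant, we may take this box to be $[0,2n)^d$. Both image sequences will vanish outside it.

\paragraph{Step 2: a directed graph.}
Fix an injection $\iota:\{0,\dots,J-1\}\to\{0,\dots,H-1\}^m\subset\F_\ell^m$ and a generator $g$ of $\F_\ell^\times$. For $1\le i<d$ and $0\le j<J$, let $\Phi_{i,j}$ be the permutation of $\mathcal Z$ that replaces the $i$th block $z_i$ by
\[
\iota(j)+g\,(z_i-\iota(j)).
\]
Let $\Phi_{d,j}$ be the identity.

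Start with \emph{root} vertices $(i,z)$, where $1\le i\le d$ and $z\in\mathcal Z$, and identify the index $d+1$ with $1$. Attach to each root two complete binary trees of depth $b$, with leaves numbered $0,\dots,J-1$ from left to right. In the \emph{outgoing} tree the edges point away from the root, and in the \emph{incoming} tree they point toward it. Identify leaf $j$ of the outgoing tree at $(i,z)$ with leaf $j$ of the incoming tree at $(i+1,\Phi_{i,j}(z))$.

The outgoing trees at the roots $(i,\cdot)$ and the incoming trees at the roots $(i+1,\cdot)$ form \emph{stage} $i$. The graph has $dZ(3J-3)\le N$ vertices. We assign a different frame to each vertex.

\paragraph{Step 3: placing the edges on voxels.}
Label each internal node of a tree by the smallest leaf $y$ of its right subtree. Each label $y\in\{1,\dots,J-1\}$ occurs once in each tree. Thus stage $i$ has $2Z$ left edges and $2Z$ right edges below nodes with label $y$.

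Let $v=\lfloor n/(2J)\rfloor$, so that $n/4\le Jv\le n/2$. Assign these edges to distinct voxels $x$ with
\[
x_i=yv-1\quad\text{for left edges},\qquad
x_i=yv-1+n\quad\text{for right edges},
\]
and with all other coordinates in $[Jv,n)$. There is room by \eqref{e:room}. Different stages use different voxels, because $x_i$ is the only coordinate outside $[Jv,n)$.

The projection of a patch on the $i$th axis contains at most one of the numbers $yv-1$ and $yv-1+n$. Say that the position $p$ \emph{turns right} at $(i,y)$ if this projection contains the second number, and \emph{turns left} otherwise. Following the turns from a root leads to a leaf $j_i(p)$, which is the same for all trees of stage $i$. Write $j(p)=(j_1(p),\dots,j_d(p))$. Let $\mathcal G_p$ be the subgraph that keeps, below each internal node, the edge selected by the turn. We record two facts.
\begin{enumerate}[(a)]
\item For every $p$, the edges located in the patch at $p$ form a subgraph of $\mathcal G_p$.
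\item For $p\in[0,Jv)^d$, they form all of $\mathcal G_p$, and $j_i(p)=\lfloor p_i/v\rfloor$.
\end{enumerate}
Fact (a) follows from the definition. For (b), each projection of such a patch contains $[Jv,n)$. The $i$th projection contains $yv-1$ if $p_i<yv$, and it contains $yv-1+n$ otherwise. The turns therefore perform a binary search for $\lfloor p_i/v\rfloor$.

\paragraph{Step 4: the cycles.}
Every vertex of $\mathcal G_p$ has at most one incoming edge and at most one outgoing edge. Hence its components are directed paths and directed cycles, and every cycle passes through roots. Starting at the root $(i,z)$, the walk in $\mathcal G_p$ descends to leaf $j_i(p)$ and reaches the root $(i+1,\Phi_{i,j_i(p)}(z))$ after $2b$ edges.

For $j\in\{0,\dots,J-1\}^d$, put $\xi(j)=(\iota(j_1),\dots,\iota(j_{d-1}))\in\mathcal Z$. One passage through all $d$ stages sends $(d,z)$ to
\[
\big(d,\ \xi+g\,(z-\xi)\big),\qquad \xi=\xi(j(p)).
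\]
The cycles of $\mathcal G_p$ correspond to the orbits of this map. These are the point $\xi$ and the $(Z-1)/(\ell-1)$ punctured lines $\{\xi+c\zeta:c\in\F_\ell^\times\}$ with $\zeta\ne0$. So there are at least $Z/\ell$ cycles, each with length between $2bd$ and $T=2bd(\ell-1)$.

\paragraph{Step 5: the phases.}
Define $E:\{0,\dots,J-1\}^d\to\F_\ell$ as follows. Set $E(j)=0$ if $j=j(p)$ for some $p\in\Omega$ whose patch meets $[0,2n)^d$. Otherwise set $E(j)=(\ell-1)/2$. By Step 1, at least $J^d/2$ values of $E$ are nonzero.

For each $j_d$, tensor-product interpolation gives a polynomial $Q_{j_d}$ on $\mathcal Z$, of degree less than $H$ in each variable, such that
\[
Q_{j_d}(\xi(j))=E(j)\quad\text{for all }j_1,\dots,j_{d-1}.
\]
Its total degree is at most $m(d-1)(H-1)<\ell-1$. The values of a univariate polynomial of degree less than $\ell-1$ sum to zero over $\F_\ell$. Hence, for every $\zeta\in\mathcal Z$,
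\begin{equation}\label{e:line}
\sum_{c\in\F_\ell^\times}Q_{j_d}(\xi(j)+c\zeta)=-E(j).
\end{equation}

Give the phase $\exp(2\pi\ii Q_{j_d}(z)/\ell)$ to the edge that enters leaf $j_d$ of the outgoing tree at $(d,z)$. Give the phase $1$ to all other edges. By Step 4 and \eqref{e:line}, the product of the phases around any cycle of $\mathcal G_p$ is
\begin{equation}\label{e:hol}
\exp(\ii\vartheta),\qquad \vartheta=\pm2\pi E(j(p))/\ell.
\end{equation}
When $E(j(p))\ne0$, we have $\cos\vartheta=-\cos(\pi/\ell)<0$.

Choose $\lambda_0$ such that $\nu_0=\nu((0,\lambda_0])>0$, and put $t=T\sqrt{\lambda_0}$. At the voxel assigned to an edge, let the row of $\X^1$ have the entry $t$ in the frame of the initial vertex, and $-t$ times the phase in the frame of the final vertex. All other entries are zero. Define $\X^0$ in the same way, with all phases equal to one.

\paragraph{Step 6: the singular values.}
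Up to permutations and zero rows and columns, each patch matrix is a direct sum over the components of its graph. Multiplying rows and columns by unit scalars removes all the phases on a path. On a cycle of length $r$ with phase product $\exp(\ii\vartheta)$, it makes all the phases equal to $\exp(\ii\vartheta/r)$. The block is then circulant, with squared singular values
\[
t^2\Big(2-2\cos\frac{\vartheta+2\pi l}r\Big),\qquad0\le l<r.
\]
By (a) and \eqref{e:hol}, the matrices $\X^0_p$ and $\X^1_p$ have the same singular values whenever $E(j(p))=0$. This covers every $p\in\Omega$ whose patch meets the box. The other patches of $\Omega$ are zero in both sequences.

Define $\mu>0$ by $2\cosh\mu=2+\lambda/t^2$, so that $\mu\le\sqrt\lambda/t$. We use the identity
\[
\prod_{l=0}^{r-1}\Big(2\cosh\mu-2\cos\frac{\vartheta+2\pi l}r\Big)=2\cosh r\mu-2\cos\vartheta.
\]
The linear term of \eqref{e:mix} does not depend on the phases. Therefore one cycle contributes
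\[
\int\log\frac{\cosh r\mu-\cos\vartheta}{\cosh r\mu-1}\,\nu(d\lambda)\ \ge\ 0
\]
to $R_\psi(\X^1_p)-R_\psi(\X^0_p)$. In particular, this difference is nonnegative for every patch. For $\lambda\le\lambda_0$ we have $r\mu\le1$. If also $\cos\vartheta<0$, the integrand is at least $\log(\cosh1/(\cosh1-1))>1$. Thus each cycle with $\cos\vartheta<0$ contributes at least $\nu_0$.

By (b), at least $(Jv)^d/2\ge P/(2\cdot4^d)$ patches contain at least $Z/\ell$ such cycles each. Hence
\[
\Rb(\X^1)-\Rb(\X^0)\ge\frac{Z\nu_0}{2\cdot4^d\,\ell}.
\]
On the other hand, at most $3^dP$ patches are nonzero. Each has at most $3dJZ$ nonzero singular values, and these are at most $2t$ because every row and column has at most two nonzero entries. Concavity of $\phi$ gives $\psi(2t)\le T^2\psi(2\sqrt{\lambda_0})$, so
\[
0<\Rb(\X^0)\le3^{d+1}d\,JZ\,T^2\psi(2\sqrt{\lambda_0}).
\]
The relative gap is therefore at least a positive constant times $1/(J\ell T^2)$. We have $J\le9k^{1/d}$, $\ell T^2=O(b^{5+6/\eta})$, and $b=O(\log(3k))$. This proves the theorem. \qed

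\section{Proof of Theorem \ref{t:taper}}\label{a:taper}

We use a version for strips of Carath\'eodory's classical bound on the coefficients of a function with positive real part.

\begin{lemma}\label{l:strip}
Let $g$ be $L$-periodic and holomorphic on $|\operatorname{Im}z|<b$, real on the real axis, and with $\operatorname{Re}g\ge0$. If $L/h$ is an integer, then
\[
\Big|h\sum_{j=0}^{L/h-1}g(jh)-\int_0^Lg\Big|\le2\sum_{l\ge1}\sech(2\pi lb/h)\int_0^Lg.
\]
\end{lemma}
\begin{proof}
Write $g(z)=\sum_\xi\hat g_\xi\exp(\ii\xi z)$, with $\xi\in(2\pi/L)\Z$. For $0<v<b$,
\[
\operatorname{Re}g(y+\ii v)=\tfrac12\big(g(y+\ii v)+g(y-\ii v)\big)=\sum_\xi\hat g_\xi\cosh(\xi v)\exp(\ii\xi y).
\]
The Fourier coefficients of a nonnegative function are bounded in modulus by its mean. Letting $v\to b$ gives $|\hat g_\xi|\le\hat g_0\sech(\xi b)$. The quadrature error equals $L\sum_{l\ne0}\hat g_{2\pi l/h}$, and the lemma follows.
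\end{proof}

Keep all but one of the coordinates of $p$ real and fixed. Let the remaining coordinate be complex, and call it $z$. Suppose that $\theta=|\operatorname{Im}z|/\sigma<\pi/2$. The formula
\[
\cosh(y\pm\ii\theta)=\cosh y\cos\theta\pm\ii\sinh y\sin\theta
\]
shows that $\sech(y\pm\ii\theta)$ is a nonzero element of the convex cone $K_\theta=\{\zeta:|\arg\zeta|\le\theta\}\cup\{0\}$. The integrals and sums defining $\rho_p(x)$ converge locally uniformly in $z$. Thus $\rho_p(x)$ is holomorphic, lies in $K_\theta$, and has positive real part. It follows that $\bm y'\A(p)\bm y\in K_\theta$ for every vector $\bm y$.

We first prove (i). For $\operatorname{Re}\zeta>0$ we have
\[
|\log(1+\zeta/\lambda)|\le\sqrt2\log(1+|\zeta|/\lambda),\qquad |1+\zeta/\lambda|\ge1.
\]
So \eqref{e:mix} extends $\phi$ holomorphically to the right half-plane, with nonnegative real part. The matrix $\A(p)$ vanishes on the orthogonal complement of the span of the vectors $\bu_x$. On that span its Hermitian part is positive definite, so its eigenvalues have positive real parts. Hence $g(z)=\tr\phi(\A(p))$ satisfies Lemma~\ref{l:strip} with $b=\pi\sigma/2$.

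Replacing the integral by the sum in this coordinate therefore changes the value by a factor between $1-e(\sigma/h)$ and $1+e(\sigma/h)$. Doing so for each coordinate in turn proves (i).

For (ii), fix a voxel $x$ and a vector $\bm\delta$. Since $\omega_\psi(t)=2\dot\phi(t^2)$, the function
\[
g(z)=2\rho_p(x)\Big(a\,\bm\delta'\bm\delta+\int\bm\delta'(\lambda\I+\A(p))^{-1}\bm\delta\,\nu(d\lambda)\Big)
\]
equals $\rho_p(x)\,\bm\delta'\omega_\psi(\A(p)^{1/2})\bm\delta$ for real $z$. It is holomorphic because the inverse has norm at most $1/\lambda$ and $\int\lambda^{-1}\nu(d\lambda)<\infty$.

Put $\bm y=(\lambda\I+\A(p))^{-1}\bm\delta$. The integrand is the complex conjugate of $\bm y'(\lambda\I+\A(p))\bm y$, so it lies in $K_\theta$. Thus $g(z)$ is a product of two elements of $K_\theta$, and $\operatorname{Re}g(z)\ge0$ when $\theta\le\pi/4$. Apply Lemma~\ref{l:strip} with $b=\pi\sigma/4$ in each coordinate. This gives the stated bounds for $\bm\delta'\W_{h,x}\bm\delta$, and $\bm\delta$ was arbitrary. \qed

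\section{Proof of Proposition \ref{p:close}}\label{a:close}

Convexity of $\psi$ and $\psi(0)=0$ give
\begin{equation}\label{e:scale}
\phi(\alpha y)\le\sqrt\alpha\,\phi(y),\qquad0\le\alpha\le1.
\end{equation}

We first prove (i). Replacing $\rho$ by the indicator of $[0,n)^d$ turns $R_0^\rho$ into $\Rb$. We make this replacement one coordinate at a time, and absorb the other coordinates into an $L$-periodic sequence of matrices $\B_y\succeq\bm0$, $y\in\Z$. Write $\B[s,t)=\sum_{s\le y<t}\B_y$, and put
\[
\Theta_\alpha(l)=\int_0^L\tr\phi\big(\alpha\B[p,p+l)\big)\,dp,\qquad
\Theta^\rho=\int_0^L\tr\phi\Big(\sum_y\rho_1(y-p)\B_y\Big)\,dp.
\]
It suffices to prove that $\Theta_1(n)\le\Theta^\rho\le(1+10\sigma/n)\Theta_1(n)$.

Let $V$ be a random variable with density $\sech(v/\sigma)/(\pi\sigma)$. The matrix inside $\Theta^\rho$ equals $\mathbb E\,\B[p+V,p+V+n)$. Concavity of $\tr\phi$ and periodicity give the lower bound.

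For the upper bound, let $q=\lceil n/\sigma\rceil$ and $\tau=n/q\ge\sigma/2$. By Lemma~\ref{l:sub} and periodicity, the increments $\Theta_\alpha((i+1)\tau)-\Theta_\alpha(i\tau)$ are nonincreasing in $i$. Together with \eqref{e:scale}, this gives
\begin{equation}\label{e:slab}
\Theta_\alpha(n+\tau)-\Theta_\alpha(n)\le\frac{\Theta_\alpha(n)}q\le\frac{\sqrt\alpha}q\,\Theta_1(n).
\end{equation}
Divide each of the two half-lines outside $[p,p+n)$ into intervals of length $\tau$, numbered $j=0,1,\dots$ outward. On interval $j$ the taper is at most $\mathbb P(V>j\tau)\le\alpha_j$, where $\alpha_j=\exp(-j/2)$. Inside $[p,p+n)$ it is at most one.

Start from $\B[p,p+n)$ and add the matrices of these intervals with coefficients $\alpha_j$, in outward order. When interval $j$ is added, the current matrix dominates $\alpha_j$ times the matrix of the adjacent interval of length $n$ on its inner side. By Lemma~\ref{l:sub}, the increment, integrated over $p$, is at most the left side of \eqref{e:slab} with $\alpha=\alpha_j$. Therefore
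\[
\Theta^\rho\le\Big(1+\frac2q\sum_{j\ge0}\exp(-j/4)\Big)\Theta_1(n)\le(1+10\sigma/n)\,\Theta_1(n).
\]

We now prove (ii). Let $\alpha=2\exp(-D/\sigma)\le1$. For $y\ge0$ we have $\sech(y+D/\sigma)\le\alpha\sech y$. Let $\tilde\A(p)$ be the Gram matrix for $\tilde\rho$, and let $e_i$ denote the coordinate vectors. Then
\[
\tilde\A(p)\preceq\A(p)\preceq\tilde\A(p)+\alpha\sum_{i=1}^d\big(\A(p+De_i)+\A(p-De_i)\big).
\]
Lemma~\ref{l:sub} with $\A_0=\bm0$ shows that $\tr\phi$ is subadditive. Apply this and \eqref{e:scale}, and sum over $\Gamma_h$, which is invariant modulo $L$ under translation by $De_i$. The result is
\[
R_h^{\tilde\rho}\le R_h^\rho\le R_h^{\tilde\rho}+2d\sqrt\alpha\,R_h^\rho,
\]
which proves (ii). \qed

\end{document}
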